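\documentclass[a4paper,12pt]{article}
\usepackage[left=3cm,right=2.5cm,bottom=3.5cm,top=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\seq}{\mathrm{seq}}

\title{The price of model uncertainty in testing for similarity of
regional and population dose response curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many patients are needed to show that
the dose response curve of one region is uniformly close to that of the full
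population, when each of $k$ regions follows an unknown member of a finite set
of candidate shapes. The responses are normal with known variances, the dose
levels are given, the effect sizes are non-negative, and power is required at a
sufficiently small distance from the similarity threshold. If the shapes are
linearly independent at the dose levels, not knowing them increases the minimax
sample size by a bounded factor. Otherwise, under mild conditions on the shapes
and for equal proportions and variances, the factor has order $k/\log^3k$ if the
regional sample sizes are fixed, $\log k\,\log\log k$ if they are drawn at
random before the trial, and $\log k$ if they are chosen sequentially. We prove
matching upper and lower bounds for arbitrary proportions and variances.
\end{abstract}

\section{Introduction}

A multi-regional dose finding trial estimates a dose response relationship for
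a global population, and a regional authority then has to decide whether this
relationship applies to its own patients \citep{ich}. Each region contributes
only part of the sample, and only a few doses are studied. Any statement about
the whole dose range therefore rests on a model. The model is rarely known in
advance, and it is common to specify a set of candidate shapes instead, as in the
MCP-Mod procedure of \citet{bretz05}.

\medskip

Tests for the similarity of two parametric curves were developed by
\citet{bretz18} and \citet{dette18}, among others, and \citet{hagemann} combine
such tests with model averaging. \citet{dkb} compare a region with the full
population, whose curve is a weighted average of the $k$ regional curves; see
\citet{koletzko} for a related problem with survival data. They allow a different
model in each region, measure the deviation over the whole dose range, and prove
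that a constrained bootstrap test is consistent and has asymptotic level
$\alpha$. Their regional models are selected beforehand, and they name the
extension to model uncertainty as a problem for future research.

\medskip

In this paper we show how far any such extension can go. We consider normal
responses at $r$ given dose levels. Each regional curve is an unknown intercept
plus an unknown non-negative multiple of one of $M$ candidate shapes. We ask for
the smallest sample size at which some test has level $\alpha$ and a prescribed
power whenever the maximal deviation is at least $\eps$ below the threshold, for
small $\eps$. For simplicity, take equal proportions and a common known variance
$\sigma^2$. If the regional shapes are known, the answer has order
$\sigma^2/\eps^2$ for every $k$. The same is true for unknown shapes that are
linearly independent at the dose levels. If they are dependent, as they must be
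when $M\geq r$, then under Assumptions 1--3 in Section \ref{statements} the
answer has order
\[
 \frac{\sigma^2}{\eps^2}\times
 \begin{cases}
 k/\log^3k & \text{for fixed regional sample sizes,}\\
 \log k\,\log\log k & \text{for sample sizes drawn at random in advance,}\\
 \log k & \text{for sequentially chosen sample sizes.}
 \end{cases}
\]
Thus no method of model selection, model averaging or resampling matches the
sample size for known models up to a factor independent of $k$, even in a fully
sequential trial. On the other hand, most of the loss disappears if the sample
sizes are randomized, without any interim analysis. The loss is caused by the
population average. Each single curve can be estimated at the usual rate, but
between the dose levels the estimates are biased, and the biases of the regions
add up.

\medskip

Our proofs build on earlier ideas. For fixed sample sizes we use moment matching
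and unbiased estimation of polynomials, following \citet{lns} and \citet{cailow};
\citet{collier} treat general additive functionals in this way. These results
concern a common, given noise level, whereas our bounds hold for all weights and
are optimized over the allocation. For random sample sizes we start from the
multilevel estimators of \citet{giles}, \citet{mcleish} and \citet{rhee}. Applied
directly, they give the factor $\log^2k$. \citet{gilesgoda} avoid such
logarithmic factors for nested expectations by assuming that there is little mass
near the points of non-differentiability, an assumption that is not available
here. Adaptive estimation of population functionals is studied by
\citet{leevaliant} for coins whose biases are separated by a gap, and by
\citet{wang} for means, quantiles and maxima. We share with \citet{leevaliant} the
ideas of abandoning uninformative units early and of bounding the information
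unit by unit. The main new ingredients are a prior spread over logarithmically
many effect sizes, an information bound for this prior under arbitrary stopping,
and a screened multilevel estimator that attains the bound. We are not aware of
earlier results that give the orders $\log k$ and $\log k\log\log k$.

\medskip

Section \ref{sec2} describes the problem, the results and the tests. Section
\ref{sec3} gives examples, and Section \ref{sec4} discusses limitations. The
formal statements and all proofs are in Section \ref{appendix}.

\section{Assessing similarity under model uncertainty}\label{sec2}

Let $0=d_1<\dots<d_r$ be the dose levels and $\mathcal D=[0,d_r]$. There are
$k\geq2$ regions with known proportions $p_\ell>0$, $\sum_\ell p_\ell=1$. A patient
from region $\ell$ who receives dose $d_j$ has response $\mu_\ell(d_j)$ plus an
independent $\mathcal N(0,\sigma_\ell^2)$ error, where $\sigma_\ell>0$ is known.
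Given candidate shapes $f_1,\dots,f_M$ with $f_s(0)=0$, we assume that
\begin{equation}\label{model}
 \mu_\ell=a_\ell+b_\ell f_{s_\ell},\qquad
 a_\ell\in\R,\quad b_\ell\geq0,\quad s_\ell\in\{1,\dots,M\},
\end{equation}
where $a_\ell$, $b_\ell$ and $s_\ell$ are unknown. The first region differs from
the population by
\begin{equation}\label{delta}
 \delta:=\mu_1-\sum_{\ell=1}^kp_\ell\mu_\ell
 =(1-p_1)\mu_1-\sum_{\ell=2}^kp_\ell\mu_\ell .
\end{equation}
With $d_\infty:=\max_{d\in\mathcal D}|\delta(d)|$ and a threshold $\Delta>0$, the
problem of \citet{dkb} is to test
\begin{equation}\label{hyp}
 H_0:d_\infty\geq\Delta\quad\text{versus}\quad H_1:d_\infty<\Delta .
\end{equation}

A \emph{trial} consists of an allocation rule and a possibly randomized test. We
distinguish three classes of allocation rules.
\begin{itemize}
\item \emph{Fixed:} the number $n_{\ell,j}$ of patients in region $\ell$ at dose
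$d_j$ is deterministic.
\item \emph{Random:} the numbers $n_{\ell,j}$ are drawn at random before any
response is observed.
\item \emph{Sequential:} the region and dose level of the next patient, and the
decision to stop, may depend on all earlier responses and on external
randomization.
\end{itemize}
Fix $0<\alpha<\gamma<1$. We call a trial \emph{$\eps$-adequate} if its rejection
probability is at most $\alpha$ whenever $d_\infty\geq\Delta$, and at least $\gamma$
whenever $d_\infty\leq\Delta-\eps$. Its \emph{sample size} is the supremum over the
model \eqref{model} of the expected number of patients. Let
$n_\fix(\eps)\geq n_\ran(\eps)\geq n_\seq(\eps)$ be the infima of the sample sizes
of $\eps$-adequate trials in the three classes.

Put $q_1=(1-p_1)\sigma_1$ and $q_\ell=p_\ell\sigma_\ell$ for $\ell\geq2$, and label
the regions so that $q_2\geq\dots\geq q_k$. With $\Lambda_\ell=\log(e\ell)$ define
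\begin{equation}\label{complexity}
\begin{aligned}
 V_0&=\Big(\sum_{\ell=1}^kq_\ell\Big)^2,&
 V_\seq&=\Big(\sum_{\ell=1}^kq_\ell\sqrt{\Lambda_\ell}\Big)^2,\\
 V_\ran&=\Big(\sum_{\ell=1}^kq_\ell\sqrt{\Lambda_\ell\log(e\Lambda_\ell)}\Big)^2,
 \qquad&
 V_\fix&=\Big(\sum_{\ell=1}^k\frac{q_\ell^{2/3}}{\Lambda_\ell}\Big)^3 .
\end{aligned}
\end{equation}
The answer depends on the vectors $v_s=(f_s(d_2),\dots,f_s(d_r))^\top\in\R^{r-1}$.
If $v_1,\dots,v_M$ are linearly independent, all three sample sizes have order
$V_0/\eps^2$, as they do for known shapes (Theorem \ref{thm1}). Otherwise, under
Assumptions 1--3, their orders are $V_\fix/\eps^2$, $V_\ran/\eps^2$ and
$V_\seq/\eps^2$ (Theorem \ref{thm2}).

We now describe tests that attain these orders. For the class under
consideration, $w_\ell$ denotes the $\ell$th summand in \eqref{complexity} and
$W=\sum_\ell w_\ell$. Thus $V_\fix=W^3$, whereas $V_\ran$ and $V_\seq$ have the form
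$W^2$.

\subsection{Fixed allocation}\label{sec21}

Write $\mu_\ell=a_\ell+\sum_s\theta_{\ell,s}f_s$ with
$\theta_{\ell,s}=b_\ell\ind\{s_\ell=s\}$. We explain how to estimate
$\theta_{\ell,1}$; the other shapes are treated by relabelling. Drop the index
$\ell$, and put $\chi=\ind\{s=1\}$ and $\theta=b\chi$.

A \emph{batch of size $N$} consists of $N$ new patients at each dose level. The
$r-1$ differences between the active dose means and the placebo mean have
distribution $\mathcal N(bv_s,h^2\Gamma)$, where $h=\sigma/\sqrt N$ and $\Gamma$
has diagonal entries $2$ and off-diagonal entries $1$. Rescaling a shape does not
change the model, so we may assume that $u_s=\Gamma^{-1/2}v_s$ has length one.
After multiplication by $h^{-1}\Gamma^{-1/2}$, the batch yields
\[
 X\sim\mathcal N(xu_s,I_{r-1}),\qquad x=b/h .
\]

Let $K\geq1$ be an integer and $T_K$ the Chebyshev polynomial of degree $K$. Let
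$\mathsf H_i$ be the Hermite polynomials, given by
$\sum_i\mathsf H_i(y)z^i/i!=e^{2yz-z^2}$. Define coefficients $\varrho_i$ and a
function $\hat\rho_K$ by
\begin{equation}\label{rho}
 \frac{1-T_K(1-2z)}{2K^2z}=\sum_{i=0}^{K-1}\varrho_iz^i,\qquad
 \hat\rho_K(y)=\sqrt2\,e^{-y^2/2}\sum_{i=0}^{K-1}
 \frac{\varrho_i\,\mathsf H_i(y)}{(4\sqrt K)^i}.
\end{equation}
For $t=2,\dots,M$ choose a unit vector $z_t$ with $\langle z_t,u_t\rangle=0$ and
$\langle z_t,u_1\rangle>0$. From batches $X_0,\dots,X_M$ of size $N$ compute
\begin{equation}\label{phi}
 B=h\langle u_1,X_0\rangle,\qquad
 \Phi_K=\ind\Big\{\min_{t\geq2}\langle u_1-u_t,X_1\rangle>-\sqrt K\Big\}
 \prod_{t=2}^M\big\{1-\hat\rho_K(\langle z_t,X_t\rangle)\big\}.
\end{equation}
The statistic $\Phi_K$ plays the role of the indicator that the first shape is
selected. Unlike such an indicator, it has mean exactly zero if another shape is
true.

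\begin{algorithm}[H]
\small
\caption{Test for the hypotheses \eqref{hyp} with fixed allocation}\label{alg1}
The constants $A$ (large) and $c_0$ (small) are chosen in Section \ref{upper}.
\begin{itemize}
\item[(1)] Estimate $a_\ell$ by the mean response of
$\lceil Aq_\ell\sqrt{V_0}/\eps^2\rceil$ placebo patients.
\item[(2)] For each $\ell$ and $s$, estimate $\theta_{\ell,s}$ from new patients by
$B\Phi_K$, using $K_\ell=\lceil c_0\Lambda_\ell\rceil$ and
$N_\ell=\lceil Aw_\ell W^2/\eps^2\rceil$.
\item[(3)] Insert the estimates in \eqref{delta} to obtain $\hat\delta$. Reject
$H_0$ if $\max_{d\in\mathcal D}|\hat\delta(d)|<\Delta-\eps/2$.
\end{itemize}
\end{algorithm}

\begin{rem}\label{naive}
A simpler method selects and fits a shape in each region by least squares, that
is, it projects $X$ on the rays $\{xu_s:x\geq0\}$. The projection is within
$2|X-xu_s|$ of $xu_s$, and distinct rays form a positive angle. Hence the resulting
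estimate of $\theta$ has root mean squared error $O(h)$. With
$N_\ell\propto q_\ell^{2/3}$, a sample size of order
$(\sum_\ell q_\ell^{2/3})^3/\eps^2\leq\Lambda_k^3V_\fix/\eps^2$ then suffices. So in
the setting of Theorem \ref{thm2}, no method with fixed allocation improves on
this one by more than a factor of order $\Lambda_k^3$.
\end{rem}

\subsection{Random and sequential allocation}\label{sec22}

If a few randomly chosen regions receive many more patients, they can be used to
estimate the average bias of all regions. We do this at $L$ scales. A region with
an almost flat curve would add noise at every scale, and the following screening
step prevents this.

Let $m=\lceil8\log(eL)\rceil$. From further batches $X_1',X_2',\dots$ of a common
size form $S_n=\sum_{i\leq n}(\langle u_1,X_i'\rangle-1)$, and put
\begin{equation}\label{gate}
 \tau=\min\{n\geq1:S_n\leq0\text{ or }S_n\geq m\text{ or }n=m\},\qquad
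 \Psi=\ind\{S_\tau>0\}\,\Phi_1 .
\end{equation}
The indicator is a truncated sequential probability ratio test \citep{wald}. With
random allocation all $m$ batches are recruited. With sequential allocation only
the first $\tau$ are.

Let $B_i$, $\Psi_i$ and $\Psi_i'$ be independent versions of $B$ and $\Psi$,
computed from batches of size $4^iN$. Let $I_1,\dots,I_L$ be independent Bernoulli
variables with $\Pb(I_i=1)=4^{-i}$, drawn before the trial. We estimate $\theta$ by
\begin{equation}\label{multi}
 \hat\theta=B_0\Psi_0+\sum_{i=1}^L4^iI_iB_i(\Psi_i-\Psi_{i-1}').
\end{equation}
The patients for the $i$th term of the sum are recruited only if $I_i=1$.

\begin{algorithm}[H]
\small
\caption{Test for the hypotheses \eqref{hyp} with random or sequential
allocation}\label{alg2}
\begin{itemize}
\item[(1)] Estimate the intercepts as in Algorithm \ref{alg1}.
\item[(2)] For each $\ell$ and $s$, estimate $\theta_{\ell,s}$ from new patients by
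\eqref{multi}, using $L_\ell=\lceil\log_2(2\ell)\rceil$ and
$N_\ell=\lceil Aq_\ell^2W/(w_\ell\eps^2)\rceil$.
\item[(3)] Decide as in Algorithm \ref{alg1}.
\end{itemize}
\end{algorithm}

\begin{rem}\label{scope}~
\begin{itemize}
\item[(a)] The upper bounds also hold with a strict limit on the number of
patients. Stop without rejecting if a large constant multiple of the sample size
would be exceeded. By Markov's inequality the loss of power is small, and it can
be offset by increasing $A$.
\item[(b)] The lower bounds remain valid if the variances are unknown, and in
every model that contains \eqref{model}. In particular, they apply if the
non-linear parameters of the candidate models are estimated as well.
\end{itemize}
\end{rem}

\section{Examples}\label{sec3}

\subsection{Candidate sets}

Take the dose levels $0,1,2$ and the shapes $f_1(d)=d$, $f_2(d)=d/(1+d)$ and
$f_3(d)=d^2$. Assumptions 1--3 hold, and each regional curve is determined by its
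values at the dose levels. However,
\[
 6f_2(d)+f_3(d)-4f_1(d)=\frac{d(d-1)(d-2)}{1+d}.
\]
A population in which one half follows $12bf_2$ and the other half follows $2bf_3$
therefore agrees with $4bf_1$ at every dose level, but not in between. The pooled
means cannot separate these two populations. They must be separated within the
regions, which is difficult when $b$ is comparable to the regional standard error.

The simulations of \citet{dkb} use the six dose levels $0,10,25,50,100,150$.
Consider the linear shape together with $M-1\geq1$ E-max shapes $d/(d+ED_{50})$ with
distinct $ED_{50}>0$. A non-trivial linear combination of these functions has at
most $M-1$ positive zeros. Hence Theorem \ref{thm1} applies for $M\leq5$ and Theorem
\ref{thm2} for $M\geq6$.

The E-max model with $E_{\max}\geq0$ and $ED_{50}$ unknown in a non-degenerate
interval contains arbitrarily many linearly independent shapes. By Remark
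\ref{scope}(b), the lower bounds of Theorem \ref{thm2} hold in this model for every
finite set of at least three dose levels. This does not contradict the pointwise
results of \citet{dkb}. Our least favourable curves depend on $\eps$ and are nearly
flat.

\subsection{Population proportions}

Let $k\geq3$ and let the variances be equal. Table \ref{tab} evaluates
\eqref{complexity} for several choices of the proportions. In the second row, random
allocation reduces the price of model uncertainty to a bounded factor, while the
price under the best fixed allocation grows polynomially in $k$.

\begin{table}[H]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
proportions & $V_\fix/V_0$ & $V_\ran/V_0$ & $V_\seq/V_0$\\
\hline
$p_\ell=1/k$ & $k/\log^3k$ & $\log k\,\log\log k$ & $\log k$\\
$p_\ell\propto\ell^{-a}$, $1<a<3/2$ & $k^{3-2a}/\log^3k$ & $1$ & $1$\\
$p_\ell\propto\ell^{-a}$, $a>3/2$ & $1$ & $1$ & $1$\\
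\hline
\end{tabular}
\caption{\it Order of the factor by which model uncertainty increases the sample
size in the setting of Theorem \ref{thm2}. The constants may depend on $a$.}
\label{tab}
\end{table}

\section{Conclusions and future research}\label{sec4}

Under our assumptions, model uncertainty costs a bounded factor for all
populations if and only if the candidate shapes are linearly independent at the
dose levels. Where possible, a trial with $M$ candidate shapes should therefore use
$M+1$ dose levels at which they are independent. Otherwise the allocation matters.
For equal variances and known shapes, allocating the regions $\ell\geq2$ in
proportion to $p_\ell$ is optimal in order. For unknown, dependent shapes, the fixed
allocation that attains the optimal order is proportional to
$p_\ell^{2/3}/\log(e\ell)$. Random allocation can be much better, and sequential
allocation gains at most a further factor of order $\log\log k$.

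These results concern orders of growth. The constants depend on the candidate set,
we have not optimized them, and the bounds give no numerical guidance for a trial
with three regions. Likewise, the two algorithms are designed to show that the
lower bounds are attained, and we have not studied them in small samples. Exact
constants, matching upper bounds for continuous families of shapes, and the
simultaneous comparison of several regions with the population are not treated
here.

\section{Appendix}\label{appendix}

\subsection{Basic assumptions and main statements}\label{statements}

\textbf{Assumption 1:} The shapes $f_1,\dots,f_M$, $M\geq2$, are continuous and
linearly independent on $\mathcal D$, and $f_s(0)=0$.

\smallskip\noindent
\textbf{Assumption 2:} Any two of the vectors $v_1,\dots,v_M$ are linearly
independent.

\smallskip\noindent
\textbf{Assumption 3:} The shapes $f_1$ and $f_2$ are strictly increasing, and
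$f_2\circ f_1^{-1}$ is strictly concave.

\medskip

Assumption 2 makes each regional curve identifiable and is used only for upper
bounds. Assumption 3 is used only for lower bounds. It holds, after relabelling,
if the candidates include a linear and an E-max shape, or two E-max shapes.

Throughout, $c$ and $C$ denote positive constants that depend only on the shapes,
the dose levels, $\alpha$ and $\gamma$. Their values may change from line to line.
We write $n(\eps)\asymp V/\eps^2$ if there are such constants with
\[
 cV/\eps^2\leq n(\eps)\leq CV/\eps^2
\]
for all $k\geq2$, all proportions and variances, all $\Delta>0$ and all
$0<\eps\leq\eps_0$. Only $\eps_0>0$ may also depend on $k$, the proportions, the
variances and $\Delta$.

\begin{Thm}\label{thm1}
Let Assumptions 1 and 2 hold. If $v_1,\dots,v_M$ are linearly independent, or if
$s_1,\dots,s_k$ are known, then
$n_\fix(\eps),\,n_\ran(\eps),\,n_\seq(\eps)\asymp V_0/\eps^2$.
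\end{Thm}

\begin{Thm}\label{thm2}
Let Assumptions 1--3 hold. If $v_1,\dots,v_M$ are linearly dependent, in particular
if $M\geq r$, then in the model \eqref{model}
\[
 n_\fix(\eps)\asymp\frac{V_\fix}{\eps^2},\qquad
 n_\ran(\eps)\asymp\frac{V_\ran}{\eps^2},\qquad
 n_\seq(\eps)\asymp\frac{V_\seq}{\eps^2}.
\]
\end{Thm}

We record two properties of the weights. For fixed allocation,
$w_2\geq\dots\geq w_k$. For the other two classes,
$q_\ell\leq w_\ell\leq q_\ell\Lambda_\ell$ and $q_2\geq\dots\geq q_k$. Hence
\begin{equation}\label{weights}
 w_\ell\leq2W/\ell\ \text{ for fixed allocation},\qquad
 w_\ell\leq2W\Lambda_\ell/\ell\ \text{ for all three classes}.
\end{equation}
The first bound gives $q_\ell\leq(2W\Lambda_\ell/\ell)^{3/2}$, and so
$V_0\leq CV_\fix$. Clearly also $V_0\leq V_\seq\leq V_\ran$.

\subsection{Proof of Theorem \ref{thm1}}

In both cases the coefficients $a_\ell,\theta_{\ell,1},\dots,\theta_{\ell,M}$ are
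known linear functions of $\mu_\ell(d_1),\dots,\mu_\ell(d_r)$. A batch of size
$N_\ell=\lceil Aq_\ell\sqrt{V_0}/\eps^2\rceil$ gives unbiased estimates with
variances at most $C\sigma_\ell^2/N_\ell$. Each of the $M+1$ coefficients of $\delta$
is then estimated with mean squared error at most
$C\sum_\ell q_\ell^2/N_\ell\leq C\eps^2/A$. Therefore
\begin{equation}\label{markov}
 \Pb\Big(\max_{d\in\mathcal D}|\hat\delta(d)-\delta(d)|\geq\eps/2\Big)\leq C/A .
\end{equation}
For a large constant $A$ this is at most $\min(\alpha,1-\gamma)$, and step (3) of
Algorithm \ref{alg1} gives an $\eps$-adequate trial. For small $\eps$ it has at most
$CV_0/\eps^2$ patients.

For the lower bound let $\eps\leq\Delta$. Take $\mu_1\equiv\Delta/(1-p_1)$ and
$\mu_\ell\equiv0$ for $\ell\geq2$, so that $\delta\equiv\Delta$. Lowering $\mu_1$ by
$\eps\sigma_1/\sqrt{V_0}$ and raising every other $\mu_\ell$ by
$\eps\sigma_\ell/\sqrt{V_0}$ gives $\delta\equiv\Delta-\eps$. Each patient contributes
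$\eps^2/(2V_0)$ to the Kullback--Leibler divergence between these two
configurations. By the chain rule and Pinsker's inequality, the sample size $n$ of
an $\eps$-adequate sequential trial satisfies
\begin{equation}\label{base}
 n\geq4(\gamma-\alpha)^2V_0/\eps^2 .
\end{equation}
This bound uses only constant curves, so it holds for every candidate set. \qed

\subsection{Proof of the lower bounds in Theorem \ref{thm2}}

In this section we scale the shapes so that $\max_{\mathcal D}|f_s|\leq1$. Since the
$v_s$ are dependent and the $f_s$ are not, there are a function $g$ and a dose
$d^*\in(0,d_r)$ with
\begin{equation}\label{g}
 g=\sum_{s=1}^M\lambda_sf_s,\qquad\sum_{s=1}^M|\lambda_s|=1,\qquad
 g(d_1)=\dots=g(d_r)=0,\qquad g(d^*)>0 .
\end{equation}
Let $\ell_0\geq3$ be a sufficiently large integer, depending only on the shapes, the
dose levels, $\alpha$ and $\gamma$. If $\sum_{\ell<\ell_0}w_\ell>W/2$, then the
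quantity $V_\fix$, $V_\ran$ or $V_\seq$ in question is at most $CV_0$, and
\eqref{base} proves the lower bound. We may therefore assume that
\begin{equation}\label{tail}
 \sum_{\ell\geq\ell_0}w_\ell\geq W/2 .
\end{equation}

\subsubsection{Two preliminary results}

The first lemma reduces the problem to the construction of priors for single
regions. Put
\[
 \beta_\ell=\frac{16\,\eps\,w_\ell}{g(d^*)\,W\,p_\ell}.
\]

\begin{Lem}\label{reduction}
Let $\mathcal I\subset\{\ell_0,\dots,k\}$ satisfy
$\sum_{\ell\in\mathcal I}w_\ell\geq W/4$. For $\ell\in\mathcal I$, let
$\Pi_{0,\ell}$ and $\Pi_{1,\ell}$ be distributions on
$\{bf_s:0\leq b\leq\ell^{1/4}\beta_\ell,\ 1\leq s\leq M\}$ with
\[
 \int\mu\,d\Pi_{1,\ell}(\mu)-\int\mu\,d\Pi_{0,\ell}(\mu)=\beta_\ell\,g .
\]
If $\eps\leq\eps_0$, the curves of the regions outside $\mathcal I$ can be fixed so
that the following holds. Let $\Pb_i$ be the law of the data when the curves
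$\mu_\ell\sim\Pi_{i,\ell}$, $\ell\in\mathcal I$, are drawn independently. Then, for
every $\eps$-adequate trial, the total variation distance between $\Pb_0$ and
$\Pb_1$ is at least $(\gamma-\alpha)/2$. Here $\eps_0$ does not depend on
$\mathcal I$ or on the priors.
\end{Lem}

\begin{proof}
Let $U=\sum_{\ell\in\mathcal I}p_\ell\mu_\ell$ and $\eta=(\gamma-\alpha)/4$. Then
$D:=\E_1U(d^*)-\E_0U(d^*)$ lies in $[4\eps,16\eps]$. By \eqref{weights}, under both
priors,
\[
 \operatorname{Var}U(d^*)\leq\sum_{\ell\in\mathcal I}p_\ell^2\ell^{1/2}\beta_\ell^2
 \leq C\eps^2\sum_{\ell\geq\ell_0}\Lambda_\ell^2\ell^{-3/2}\leq\eta\eps^2,
\]
if $\ell_0$ is large. Hence $U(d^*)$ is within $D/4$ of its mean with probability at
least $1-\eta$.

By Assumption 3 there is $\kappa>0$ such that $f_2-\kappa f_1$ has its unique
maximum at $d^*$. Set $\mu_1=(a+\sqrt\eps f_2)/(1-p_1)$ and
$\mu_2=\sqrt\eps\,\kappa f_1/p_2$, and let the other curves outside $\mathcal I$ be
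zero. Then $\delta=a+\sqrt\eps(f_2-\kappa f_1)-U$. Choose the constant $a$ so that
\[
 \delta(d^*)=\Delta+D/4+\E_0U(d^*)-U(d^*).
\]
The coefficients of $U$ in the basis $f_1,\dots,f_M$ are at most $Ck^{1/4}\eps$. So
there is a neighbourhood of $d^*$, independent of $\eps$ and $U$, on which
$|U(d)-U(d^*)|\leq\eps$. For small $\eps$ the term of order $\sqrt\eps$ forces the
maximum of $\delta$ into this neighbourhood, and $\delta=\Delta+O(\sqrt\eps)$ is
positive on $\mathcal D$. Thus $\delta(d^*)\leq d_\infty\leq\delta(d^*)+\eps$.

With probability at least $1-\eta$ we therefore have $d_\infty\geq\Delta$ under the
first prior, and $d_\infty\leq\Delta-D/2+\eps\leq\Delta-\eps$ under the second. The
rejection probabilities under $\Pb_1$ and $\Pb_0$ differ by at least
$(\gamma-\eta)-(\alpha+\eta)=(\gamma-\alpha)/2$.
\end{proof}

We next define priors for one region that are spread over $L\geq2$ scales. Let
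$\nu^+$ put mass $\max(\lambda_s,0)$ on $f_s$, and let $\nu^-$ put mass
$\max(-\lambda_s,0)$ on $f_s$. Both put their remaining mass on the zero curve. Their
means differ by $g$.

Fix $\beta>0$ and put $h_j=2^{j+2}\beta$. Under $\Pi_0$, draw a uniform random sign
$\xi$ and an independent index $J$ with $\Pb(J=0)=1/2$ and $\Pb(J=j)=1/(2L)$ for
$j=1,\dots,L$. Set $\mu=0$ if $J=0$. Otherwise set $\mu=h_Jf$ with $f\sim\nu^\xi$.
Let $\Pi_1$ have density $1+\zeta$ with respect to $\Pi_0$, where
\[
 \zeta=\xi\,2^{-J}\ind\{J\geq1\}.
\]
Then $|\zeta|\leq1/2$ and $\E_0\zeta=0$. The mean curves of the two priors differ by
\begin{equation}\label{meandiff}
 \sum_{j=1}^L\frac{2^{-j}h_j}{4L}\,g=\beta g .
\end{equation}

\begin{Lem}\label{info}
Suppose that the regional curves are independent, and that the curve of a region
with variance $\sigma^2$ is drawn from $\Pi_0$. Let $N$ be the number of patients
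from this region in a trial with finite sample size, and let $\hat\zeta$ be the
posterior mean of $\zeta$ at the end of the trial. Then
\[
 \E_0\hat\zeta^2\leq\frac{C\beta^2\,\E_0N}{\sigma^2}\times
 \begin{cases}
 1/L&\text{for sequential allocation,}\\
 1/(L\log L)&\text{for random allocation.}
 \end{cases}
\]
\end{Lem}

\begin{proof}
By scaling we may take $\sigma=1$. Generate an infinite sequence of errors for each
region in advance. Condition on the external randomization and on the curves and
errors of all other regions. Each dose in the given region is then a function of
the earlier responses in that region, and $N$ is a stopping time for these
responses. The posterior mean $\hat\zeta$ is not changed by this conditioning. We
prove the bounds conditionally and average afterwards. Let $Q$ be the law given
$J=0$, so that $\E_QN\leq2\E_0N$.

\smallskip
\emph{Sequential allocation.} Represent the $i$th response as the increment over
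$[i-1,i]$ of a process $Y$, equal to a standard Brownian motion plus the drift
$\int_0^t\mu(d(u))\,du$. Here $d(u)$ is the dose of the current patient, and
$d(u)=0$ for $u>N$. Under $Q$ the process $Y$ is a Brownian motion. Fix $j\geq1$,
write $h=h_j$, and put
\[
 Z_s(t)=h\int_0^tf_s(d(u))\,dY(u).
\]
Its quadratic variation satisfies $[Z_s](t)\leq h^2t$. By \eqref{g} we have
$\sum_s\lambda_sZ_s=0$.

Let $R_j^\pm(t)$ be the likelihood ratio of the law given $J=j$, $\xi=\pm1$ with
respect to $Q$, for the path up to time $t$. It is a convex combination of $1$ and
the variables $\exp(Z_s-[Z_s]/2)$, and
\begin{equation}\label{cancel}
 R_j^+-R_j^-=\sum_s\lambda_s\big\{\exp(Z_s-[Z_s]/2)-1-Z_s\big\}.
\end{equation}
Define
\[
 F(t)=h^2t+\sum_sZ_s(t)^2,\qquad T=N\wedge\inf\{t:F(t)\geq1\}.
\]
Then $T\leq N\wedge h^{-2}$. On $[0,T]$ we have $e^{-3/2}\leq R_j^\pm\leq e$, and
\eqref{cancel} gives $|R_j^+-R_j^-|\leq CF$.

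The mean of $\xi$ given the data and $J=j$ is
\[
 \hat\xi_j=\frac{R_j^+(N)-R_j^-(N)}{R_j^+(N)+R_j^-(N)} .
\]
If $T=N$, then $|\hat\xi_j|\leq CF(T)$. If $T<N$, then $|\hat\xi_j|\leq1=F(T)$. At
the bounded stopping time $T$, the law given $J=j$ has density at most $e$ with
respect to $Q$. Using the Burkholder--Davis--Gundy inequality
$\E_QZ_s(T)^4\leq C\,\E_Q\{[Z_s](T)\}^2$, we obtain
\[
 \E_0(\hat\xi_j^2\mid J=j)\leq C\,\E_QF(T)^2\leq C\,\E_Q(h_j^2T)^2
 \leq C\,\E_Q\min(1,h_j^2N)^2 .
\]
Jensen's inequality and $4^{-j}=16\beta^2/h_j^2$ now give
\[
 \E_0\hat\zeta^2\leq\frac1{2L}\sum_{j=1}^L4^{-j}\,\E_0(\hat\xi_j^2\mid J=j)
 \leq\frac{C\beta^2}L\,\E_Q\sum_{j=1}^L\min(h_j^{-2},h_j^2N^2).
\]
Split the last sum according to whether $h_j^2N\leq1$. Each part is a geometric
series with sum at most $4N/3$. This proves the first bound.

\smallskip
\emph{Random allocation.} After conditioning, $N$ and the doses are deterministic.
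Let $\langle f,f'\rangle_N$ be the sum of $f(d)f'(d)$ over the doses of the $N$
patients, and write $R_j^\pm=R_j^\pm(N)$. Since $\langle g,g\rangle_N=0$,
\[
 \E_Q(R_j^+-R_j^-)^2=\sum_{s,s'}\lambda_s\lambda_{s'}
 \big\{e^{h_j^2\langle f_s,f_{s'}\rangle_N}-1-h_j^2\langle f_s,f_{s'}\rangle_N\big\}
 \leq(h_j^2N)^2e^{h_j^2N}.
\]
Let $\mathcal J=\{1\leq j\leq L:h_j^2N\leq\frac12\log L\}$. Write
$\hat\zeta=\hat\zeta'+\hat\zeta''$, where the two terms are the posterior means of
$\zeta\ind\{J\in\mathcal J\}$ and $\zeta\ind\{J\notin\mathcal J\}$. The marginal law
of the data has density at least $1/2$ with respect to $Q$. By Minkowski's
inequality,
\[
 \E_0(\hat\zeta')^2
 \leq2\,\E_Q\Big(\sum_{j\in\mathcal J}\frac{\beta}{Lh_j}(R_j^+-R_j^-)\Big)^2
 \leq\frac{2\beta^2N}{L^{3/2}}\Big(\sum_{j\in\mathcal J}h_j\sqrt N\Big)^2
 \leq\frac{4\beta^2N\log L}{L^{3/2}} .
\]
By Jensen's inequality,
\[
 \E_0(\hat\zeta'')^2\leq\frac{8\beta^2}L\sum_{1\leq j\leq L,\ j\notin\mathcal J}h_j^{-2}
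 \leq\frac{22\,\beta^2N}{L\log L}.
\]
As $\log^2L\leq C\sqrt L$, the second bound follows.
\end{proof}

\subsubsection{Random and sequential allocation}

Consider an $\eps$-adequate trial with sample size $n<\infty$. Let
$\mathcal I=\{\ell_0,\dots,k\}$. In region $\ell\in\mathcal I$ use the priors above
with $\beta=\beta_\ell$ and $L=\lfloor\frac14\log_2\ell\rfloor-2$. For large $\ell_0$
we have $L\geq2$ and $L\geq c\Lambda_\ell$. Also $h_L\leq\ell^{1/4}\beta_\ell$. By
\eqref{tail} and \eqref{meandiff}, Lemma \ref{reduction} applies.

The allocation rule contributes a factor to the likelihood that does not depend on
the curves. The remaining factors and the priors are products over the regions.
Consequently $d\Pb_1/d\Pb_0=\prod_{\ell\in\mathcal I}(1+\hat\zeta_\ell)$. We have
$\E_0\hat\zeta_\ell=0$, and $-\log(1+y)\leq-y+y^2$ for $|y|\leq1/2$. Hence
\[
 \mathrm{KL}(\Pb_0\,\|\,\Pb_1)\leq\sum_{\ell\in\mathcal I}\E_0\hat\zeta_\ell^2 .
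\]
Now $\beta_\ell^2/\sigma_\ell^2=C\eps^2(w_\ell/q_\ell)^2/W^2$. The factor
$(w_\ell/q_\ell)^2$ is at most $CL$ for sequential allocation and at most $CL\log L$
for random allocation. In both cases Lemma \ref{info} gives
$\mathrm{KL}(\Pb_0\,\|\,\Pb_1)\leq C\eps^2n/W^2$. By Lemma \ref{reduction} and
Pinsker's inequality the divergence is at least $(\gamma-\alpha)^2/2$. Thus
$n\geq cW^2/\eps^2$. \qed

\subsubsection{Fixed allocation}

Suppose that an $\eps$-adequate trial has $n_\ell$ patients in region $\ell$, and
that $n=\sum_\ell n_\ell\leq c_1W^3/\eps^2$ for a small constant $c_1$. Let
\[
 \mathcal I=\{\ell\geq\ell_0:n_\ell\leq4nw_\ell/W\}.
\]
The regions with $n_\ell>4nw_\ell/W$ have total weight at most $W/4$. So
$\sum_{\ell\in\mathcal I}w_\ell\geq W/4$ by \eqref{tail}.

Fix $\ell\in\mathcal I$, and put $K=\lceil4\log_2\ell\rceil$ and
$\bar b=2K^2\beta_\ell$. For large $\ell_0$ we have $\bar b\leq\ell^{1/4}\beta_\ell$.
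Markov's inequality for polynomials states that
$|P'(0)|\leq2K^2\max_{[0,1]}|P|$ if $P$ has degree at most $K$. By the Hahn--Banach
and Riesz theorems there is a signed measure $\omega$ on $[0,1]$, of total
variation at most one, with $\int P\,d\omega=P'(0)/(2K^2)$ for all such $P$.

Let $\omega_s$ be the image of $\omega$ under $y\mapsto\bar byf_s$, and put
$\nu=\sum_s\lambda_s\omega_s$. This signed measure on curves has total mass zero,
total variation at most one, and $\int\mu\,d\nu(\mu)=\beta_\ell g$. Add the same mass
at the zero curve to its positive and negative parts to obtain probability
measures with $\Pi_{1,\ell}-\Pi_{0,\ell}=\nu$. They satisfy the conditions of Lemma
\ref{reduction}.

Let $R_0$ and $R_1$ be the marginal densities of the data of region $\ell$ under
these priors, with respect to the law $Q$ for the zero curve. With the inner
product from the proof of Lemma \ref{info},
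\begin{align*}
 \E_Q(R_1-R_0)^2
 &=\iint\exp\big(\langle\mu,\mu'\rangle_{n_\ell}/\sigma_\ell^2\big)\,d\nu(\mu)\,d\nu(\mu')\\
 &=\sum_{i\geq0}\frac{(\bar b/\sigma_\ell)^{2i}}{i!}\Big(\int y^i\,d\omega(y)\Big)^2
 \sum_{s,s'}\lambda_s\lambda_{s'}\langle f_s,f_{s'}\rangle_{n_\ell}^{\,i}.
\end{align*}
The terms with $i=0$ and $2\leq i\leq K$ vanish by the choice of $\omega$. The term
with $i=1$ vanishes by \eqref{g}. Since $w_\ell^3=q_\ell^2/\Lambda_\ell^3$,
\[
 \frac{\bar b^2n_\ell}{\sigma_\ell^2}
 \leq\frac{CK^4\eps^2n\,w_\ell^3}{W^3q_\ell^2}\leq Cc_1K\leq K/6
\]
if $c_1$ is small. The series is therefore at most
$\sum_{i>K}(e/6)^i\leq2^{-K}\leq\ell^{-4}$. The data of different regions are
independent, so the total variation distance between $\Pb_0$ and $\Pb_1$ is at most
$\sum_{\ell\geq\ell_0}\ell^{-2}$. For large $\ell_0$ this contradicts Lemma
\ref{reduction}. \qed

\subsection{Proof of the upper bounds in Theorem \ref{thm2}}\label{upper}

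We return to the scaling and notation of Section \ref{sec21}.

\subsubsection{Two preliminary results}

\begin{Lem}\label{lemphi}
If $s\neq1$, then $\E\Phi_K=0$. If $s=1$, then $x|\E\Phi_K-1|\leq CK^{-3/2}$.
Moreover, there is a constant $C_1\geq e$ such that, for all $s$, $K\geq1$ and
$x\geq0$,
\[
 |\Phi_K|\leq C_1^K,\qquad\E(\Phi_K-\chi)^2\leq C_1^Ke^{-cx^2}.
\]
As an estimator of $\theta$, the statistic $B\Phi_K$ has absolute bias at most
$ChK^{-3/2}$ and variance at most $CC_1^Kh^2$.
\end{Lem}

\begin{proof}
If $Y\sim\mathcal N(y,1)$, then
$\E\{\sqrt2\exp(-Y^2/2+2Yz-z^2)\}=\exp(-y^2/4+yz)$. Comparing coefficients of $z^i$
gives $\E\{\sqrt2\,\mathsf H_i(Y)e^{-Y^2/2}\}=y^ie^{-y^2/4}$. Hence
\[
 \rho_K(y):=\E\hat\rho_K(Y)=\frac{1-T_K(1-2z)}{2K^2z}\,e^{-4Kz^2},
 \qquad z=\frac y{4\sqrt K}.
\]
We have $T_K'(1)=K^2$. For $0\leq z\leq1$ we have
$0\leq1-T_K(1-2z)\leq\min(2,2K^2z)$. For $z>1$ we have
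$|1-T_K(1-2z)|\leq2(4z)^K\leq2e^{4Kz^2}$. Therefore
\begin{equation}\label{rho1}
 \rho_K(0)=1,\qquad|\rho_K(y)|\leq\min(1,4K^{-3/2}/y)\quad\text{for }y>0 .
\end{equation}

The coefficients of $T_K(1-2z)$ alternate in sign, so
$\sum_i|\varrho_i|\leq T_K(3)\leq6^K$. For a standard normal variable $Z$ we have
$\mathsf H_i(y)=\E(2y+\sqrt{-2}\,Z)^i$, and thus
$|\mathsf H_i(y)|\leq(2|y|+\sqrt{2i})^i$. It follows that, for all real $y$,
\begin{equation}\label{rho2}
 |\hat\rho_K(y)|\leq\sqrt2\,6^Ke^{-y^2/2}\Big(1+\frac{|y|}{2\sqrt K}\Big)^K
 \leq\sqrt2\,8^Ke^{-y^2/4},
\end{equation}
where we used $\sqrt K|y|/2\leq(K+y^2)/4$. In particular $|\Phi_K|\leq C^K$.

Let $\mathcal A$ be the event in the indicator in \eqref{phi}, and put
$\kappa_0=\min_{t\geq2}(1-\langle u_1,u_t\rangle)>0$. The factors of $\Phi_K$ are
independent.

If $s\neq1$, the factor with $t=s$ has mean $1-\rho_K(0)=0$, so $\E\Phi_K=0$. The
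normal tail bound gives
\[
 \Pb(\mathcal A)\leq\exp\{-(\kappa_0x-\sqrt K)_+^2/8\}\leq\exp(K/8-\kappa_0^2x^2/16),
\]
which yields the bound for $\E\Phi_K^2$.

If $s=1$, then $\Pb(\mathcal A^c)\leq M\exp\{-(K+\kappa_0^2x^2)/8\}$ and
\[
 \E\Phi_K=\Pb(\mathcal A)\prod_{t\geq2}\{1-\rho_K(x\langle z_t,u_1\rangle)\}.
\]
By \eqref{rho1} this gives $x|\E\Phi_K-1|\leq CK^{-3/2}$. By \eqref{rho2},
\[
 |\Phi_K-1|\leq C^K\Big(\ind_{\mathcal A^c}+\sum_{t\geq2}e^{-\langle z_t,X_t\rangle^2/4}\Big).
\]
Since
$\E e^{-\langle z_t,X_t\rangle^2/2}\leq e^{-x^2\langle z_t,u_1\rangle^2/4}$, the bound
for $\E(\Phi_K-1)^2$ follows.

Finally, $B\sim\mathcal N(b\langle u_1,u_s\rangle,h^2)$ is independent of $\Phi_K$,
which gives the bound for the bias. The bound for the variance follows from
$B\Phi_K-\theta=B(\Phi_K-\chi)+\chi(B-b)$ and $\E B^2\leq h^2(1+x^2)$.
\end{proof}

\begin{Lem}\label{lemmulti}
Let $L\geq1$ and $h=\sigma/\sqrt N$. The estimator \eqref{multi} has absolute bias
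at most $Ch2^{-L}$ and variance at most $Ch^2$. The expected number of patients is
at most $CNL\log(eL)$ for random allocation and at most $CNL$ for sequential
allocation.
\end{Lem}

\begin{proof}
First consider \eqref{gate} for one batch size. The increments of $S_n$ are
$\mathcal N(y-1,1)$, where $y=x\langle u_1,u_s\rangle\leq x$.

If $y\leq1/2$, then $e^{S_n}$ is a supermartingale and
$\Pb(S_n>0)\leq e^{-n/8}$. Hence $\Pb(S_\tau>0)\leq e^{-m}+e^{-m/8}\leq1/L$ and
$\E\tau\leq C$.

If $y\geq2$, then
$\Pb(S_\tau\leq0)\leq\sum_{n\geq1}e^{-ny^2/8}\leq Ce^{-y^2/8}$. For $n\geq4m/y$ we
also have $\Pb(\tau>n)\leq\Pb(S_n<m)\leq e^{-n/8}$, so $\E\tau\leq C+4m/y$.

Combine these bounds with Lemma \ref{lemphi} for $K=1$, noting that $y=x$ if $s=1$.
We obtain
\begin{equation}\label{psi}
 \E\Psi=0\ \text{ if }s\neq1,\qquad
 \E(\Psi-\chi)^2\leq Ce^{-cx^2},\qquad
 \E\Psi^2\leq C/L\ \text{ if }x\leq1/2 .
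\end{equation}

For batches of size $4^iN$, the quantities $h$, $x$ and $y$ become $2^{-i}h$,
$x_i=2^ib/h$ and $y_i=x_i\langle u_1,u_s\rangle$. The mean of \eqref{multi}
telescopes to $b\langle u_1,u_s\rangle\E\Psi_L$. By \eqref{psi}, the bias is zero if
$s\neq1$, and its absolute value is at most $Cbe^{-cx_L^2}\leq Ch2^{-L}$ if $s=1$.

The terms of \eqref{multi} are independent. The first has variance at most $Ch^2$,
as in the previous proof. For $i\geq1$, the $i$th term has second moment at most
\[
 h^2(1+x_i^2)\,\E(\Psi_i-\Psi_{i-1}')^2\leq Ch^2\times
 \begin{cases}
 1/L&\text{if }x_i\leq1/2,\\
 (1+x_i^2)e^{-cx_i^2}&\text{if }x_i>1/2 .
 \end{cases}
\]
There are $L$ such terms and $x_{i+1}=2x_i$, so their sum is at most $Ch^2$.

The $i$th term uses batches of size at most $4^iN$ and is computed with probability
$4^{-i}$. For random allocation the expected number of patients is thus at most
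$CN(L+1)m$. For sequential allocation it is at most $CN\sum_{i=0}^L\E\tau_i$, where
$\tau_i$ is the stopping time for batches of size $4^iN$. At most two indices
satisfy $1/2<y_i<2$, and for these $\tau_i\leq m$. Also
$\sum_{i:y_i\geq2}1/y_i\leq1$. Hence $\sum_i\E\tau_i\leq C(L+1)+6m\leq CL$.
\end{proof}

\subsubsection{Analysis of Algorithms \ref{alg1} and \ref{alg2}}

As in \eqref{markov}, it suffices to estimate each coefficient of $\delta$ with mean
squared error at most $C\eps^2/A$, with $C$ independent of $A$, and then to take for
$A$ a large constant. Step (1) achieves this for the intercept. For small $\eps$ it
uses at most $2AV_0/\eps^2$ patients, which is within the claimed bounds. It remains
to treat the coefficient of each $f_s$. The estimates from different regions are
independent.

For Algorithm \ref{alg1} take $c_0=1/(2\log C_1)$, so that
$C_1^{K_\ell}K_\ell^3\leq C\ell$. Put
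\[
 e_\ell:=q_\ell N_\ell^{-1/2}K_\ell^{-3/2}\leq\frac{C\eps\,w_\ell}{\sqrt A\,W}.
\]
By Lemma \ref{lemphi}, the absolute bias is at most
$C\sum_\ell e_\ell\leq C\eps/\sqrt A$. The variance is at most
$C\sum_\ell\ell e_\ell^2$, which is at most $C\eps^2/A$ by \eqref{weights}. For small
$\eps$, the number of patients is at most $C\sum_\ell N_\ell\leq CAW^3/\eps^2$.

For Algorithm \ref{alg2} we have $\sum_\ell q_\ell^2/N_\ell\leq\eps^2/A$. By Lemma
\ref{lemmulti}, the variance is at most $C\eps^2/A$. The absolute bias is at most
$C\sum_\ell q_\ell N_\ell^{-1/2}/\ell$, which is at most $C\eps/\sqrt A$ by the
Cauchy--Schwarz inequality. For both random and sequential allocation, and small
$\eps$, the expected number of patients is at most
$C\sum_\ell N_\ell(w_\ell/q_\ell)^2\leq CAW^2/\eps^2$. This completes the proof of
Theorem \ref{thm2}. \qed

\begin{thebibliography}{99}

\bibitem[Bretz et al.(2018)]{bretz18}
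Bretz, F., M\"ollenhoff, K., Dette, H., Liu, W., and Trampisch, M. (2018).
Assessing the similarity of dose response and target doses in two non-overlapping
subgroups. \emph{Statistics in Medicine}, 37:722--738.

\bibitem[Bretz et al.(2005)]{bretz05}
Bretz, F., Pinheiro, J.~C., and Branson, M. (2005). Combining multiple comparisons
and modeling techniques in dose-response studies. \emph{Biometrics}, 61:738--748.

\bibitem[Cai and Low(2011)]{cailow}
Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials
and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics},
39:1012--1041.

\bibitem[Collier and Comminges(2019)]{collier}
Collier, O. and Comminges, L. (2019). Minimax optimal estimators for general
additive functional estimation. arXiv:1908.11070.

\bibitem[Dette et al.(2024)]{dkb}
Dette, H., Koletzko, L., and Bretz, F. (2024). Testing for similarity of dose
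response in multi-regional clinical trials. arXiv:2404.17682.

\bibitem[Dette et al.(2018)]{dette18}
Dette, H., M\"ollenhoff, K., Volgushev, S., and Bretz, F. (2018). Equivalence of
regression curves. \emph{Journal of the American Statistical Association},
113:711--729.

\bibitem[Giles(2008)]{giles}
Giles, M.~B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations
Research}, 56:607--617.

\bibitem[Giles and Goda(2019)]{gilesgoda}
Giles, M.~B. and Goda, T. (2019). Decision-making under uncertainty: using MLMC for
efficient estimation of EVPPI. \emph{Statistics and Computing}, 29:739--751.

\bibitem[Hagemann and M\"ollenhoff(2025)]{hagemann}
Hagemann, N. and M\"ollenhoff, K. (2025). Overcoming model uncertainty: how
equivalence tests can benefit from model averaging. \emph{Statistics in Medicine},
44.

\bibitem[ICH(2017)]{ich}
ICH (2017). Guideline E17: General principles for planning and design of
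multi-regional clinical trials.

\bibitem[Koletzko et al.(2026)]{koletzko}
Koletzko, L., Dette, H., Bornkamp, B., Bretz, F., and Lange, Z.~K. (2026). Testing
for subgroup treatment effect consistency in the Cox model. arXiv:2608.02591.

\bibitem[Lee and Valiant(2021)]{leevaliant}
Lee, J.~C.~H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal
adaptive algorithms for estimating mixtures of unknown coins. In \emph{Proceedings
of the ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Lepski et al.(1999)]{lns}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm
of a regression function. \emph{Probability Theory and Related Fields},
113:221--253.

\bibitem[McLeish(2011)]{mcleish}
McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator.
\emph{Monte Carlo Methods and Applications}, 17:301--315.

\bibitem[Rhee and Glynn(2015)]{rhee}
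Rhee, C.-H. and Glynn, P.~W. (2015). Unbiased estimation with square root
convergence for SDE models. \emph{Operations Research}, 63:1026--1043.

\bibitem[Wald(1947)]{wald}
Wald, A. (1947). \emph{Sequential Analysis}. Wiley, New York.

\bibitem[Wang et al.(2022)]{wang}
Wang, Y., Baharav, T.~Z., Han, Y., Jiao, J., and Tse, D. (2022). Beyond the best:
estimating distribution functionals in infinite-armed bandits. In \emph{Advances in
Neural Information Processing Systems 35}.

\end{thebibliography}
\end{document}
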